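# Sharp Margin Bounds for Localized Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Localized boosting combines experts using weights that depend on the input. Suppose the experts have pseudo-dimension $v$, and the gates on $[0,1]^d$ are $L$-Lipschitz and bounded below by $a$. Meir, El-Yaniv and Ben-David proved a generalization bound at margin $\eta$ whose complexity term is $v(\Lambda/\eta)^d\eta^{-2}\log^2(m/v)$, where $\Lambda=L/a$ and $m$ is the sample size. We replace this product by a sum, which for $d\ge3$ is $v(1+\Lambda)^{d/(d+1)}\eta^{-2}+(\Lambda/\eta)^d$, and we find the corresponding expressions for $d=1,2$. The resulting bound has a fast rate when few training points have small margin. For $d\ge2$, $\Lambda\ge1$, small $\eta$ and every $v$, the new complexity term equals the worst-case fat-shattering dimension up to factors depending only on $d$.

## 1 INTRODUCTION

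The margin theory of Schapire et al. [24] bounds the error of a weighted vote independently of the number of voters. For constant weights this theory is now very precise. With a base class of dimension $v$, the relevant complexity at margin $\eta$ is $v/\eta^2$ [20, 9]. Bounds that improve with the empirical margin error were sharpened by Høgsgaard and Larsen [16]. They were made tight for finite base classes by Larsen and Schalburg [21], and for zero margin error by Høgsgaard [15].

Meir, El-Yaniv and Ben-David [22] allowed the weight of each voter to be a function of the input, which gives a mixture of experts. Their main theorem concerns gates on $[0,1]^d$ that are $L$-Lipschitz and at least $a>0$. Writing $\Lambda=L/a$, and displaying the dependence on $a$ given by their proof, it states that

$$\mathbf P_D[Yf(X)\le0]\le \mathbf P_S[Yf(X)\le\eta]+O\left(\sqrt{\frac{v(\Lambda/\eta)^d\eta^{-2}\log^2(m/v)+\log(1/\delta)}{m}}\right).\tag{1}$$

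The proof divides the domain into $(\Lambda/\eta)^d$ cells and pays for a separate vote on each. Using the recent results on votes in that argument reduces the logarithms but leaves the product $v(\Lambda/\eta)^d\eta^{-2}$. Other analyses of mixtures of experts depend on the number of experts [17, 6], or impose a privacy constraint on the gate [2]. We know of no earlier determination of the complexity of the class in (1).

In this work we show that the right complexity term is

$$\Delta_v(\eta)=\frac{v\,(1+\Lambda)^{d/(d+1)}}{\eta^2}+\begin{cases}\Lambda/\eta^2,&d=1,\\[2pt] (\Lambda/\eta)^2\min\{v,\log(e/\eta)\},&d=2,\\[2pt] (\Lambda/\eta)^d,&d\ge3.\end{cases}\tag{2}$$

We call the two summands the *expert term* and the *gate term*. We prove (1) with $\Delta_v(\eta)$ in place of the whole product, squared logarithm included, and we prove a stronger form for small margin error. The exponent of $1/\eta$ falls from $d+2$ to $\max\{d,2\}$. For $d\ge3$ the gate term is just the complexity of a single Lipschitz classifier (see, e.g., [12]), while the factor multiplying $v$ grows sublinearly in $\Lambda$. We also give matching lower bounds, which account for the exponent $d/(d+1)$ and for the special behaviour in the plane.

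Section 2 bounds the fat-shattering dimension of the mixtures by (2). Section 3 converts this into the generalization bound, Theorem 2. The lower bounds are proved in Section 4, and Section 5 lists what remains open.

## 2 THE SHATTERING DIMENSION OF MIXTURES OF EXPERTS

Let $\mathcal H$ be a class of experts $h:[0,1]^d\to[-1,1]$. Let $\mathcal A$ consist of all gates $\alpha:[0,1]^d\to[a,\infty)$ with $|\alpha(x)-\alpha(x')|\le L\|x-x'\|_\infty$, where $a,L>0$. The class studied in [22] is

$$\mathrm{co}_{\mathcal A}(\mathcal H)=\left\{\frac{\sum_{j=1}^T\alpha_jh_j}{\sum_{j=1}^T\alpha_j}:\ T\in\mathbb N,\ \alpha_j\in\mathcal A,\ h_j\in\mathcal H\right\}.$$

Dividing all gates by $a$ changes no mixture. From now on, therefore, gates are at least $1$ and $\Lambda$-Lipschitz.

An example explains the exponent in the expert term. Suppose that each of $M^d$ equal cells is to be governed by its own expert. A gate can rise by about $\Lambda/M$ inside its cell, while the other gates contribute at least $M^d-1$ there. The local expert keeps a constant share of the vote as long as $M^{d+1}$ is at most of order $\Lambda$. This allows about $\Lambda^{d/(d+1)}$ independent votes.

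We use the following notation. The letters $C,c$ denote positive constants that depend at most on $d$ and may change between occurrences. Logarithms are natural, and Lipschitz constants refer to $\|\cdot\|_\infty$. Given points $x_1,\dots,x_n$, we identify a function with its vector of values, and we multiply vectors coordinatewise. The vector $\sigma$ has independent uniform signs, and $G$ is a standard Gaussian vector. The *cubes of level $l$* are the $2^{ld}$ cells of the dyadic partition of $[0,1]^d$ with side $2^{-l}$.

We make the usual measurability assumptions. We use without comment Sauer's lemma, Dudley's entropy integral, the standard concentration inequalities [8], and the fact that a Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. We also use

$$\sum_{i\le\theta K}\binom Ki\le(e/\theta)^{\theta K},\qquad 0<\theta\le1.\tag{3}$$

**Definition 1** *Points $x_1,\dots,x_n$ are $\gamma$-shattered by a class $\mathcal F$ if there are levels $r_1,\dots,r_n$ such that, for every $b\in\{\pm1\}^n$, some $f\in\mathcal F$ has $b_i(f(x_i)-r_i)\ge\gamma$ for all $i$. The largest such $n$ is $\mathrm{fat}_\gamma(\mathcal F)$. The pseudo-dimension is the largest $n$ for which, with suitable points and levels, the indicators of $f(x_i)>r_i$ take all $2^n$ patterns.*

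Throughout, $v\ge1$ is an integer and $\mathcal H$ has pseudo-dimension at most $v$. In the lemmas of this section, $H$ denotes a subset of $[-1,1]^n$ of pseudo-dimension at most $v$.

**Lemma 1 ([14])** *For every probability measure $Q$ on $\{1,\dots,n\}$ and $0<\epsilon\le1$, the set $H$ has an $\epsilon$-cover in $L_2(Q)$ of size at most $(e/\epsilon)^{Cv}$.*

**Lemma 2** *If $U\subset\mathbb R^n$ is finite and $\|u\|_2\le\rho$ for all $u\in U$, then*
$$\mathbb E\sup_{u\in U,\,h\in H}\langle\sigma,uh\rangle\le C\rho\sqrt{v+\log|U|}.$$

**Proof** For each $u\ne0$, apply Lemma 1 with $Q(i)=u_i^2/\|u\|_2^2$. This gives a Euclidean $\epsilon\rho$-cover of the set of products, of size at most $|U|(e/\epsilon)^{Cv}$. The entropy integral gives the claim. ■

The next lemma removes both the sum over experts and the denominator. It is a weighted form of the connection between margins and discrepancy used for constant weights in [3, 9].

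**Lemma 3** *Suppose $\mathrm{co}_{\mathcal A}(\mathcal H)$ $\gamma$-shatters $x_1,\dots,x_n$. Then there is a set $H\subseteq[-1,1]^n$ of pseudo-dimension at most $v$ such that, for every $w\in\mathbb R^n$, some $\alpha\in\mathcal A$ and $h\in H$ satisfy*
$$\langle w,\alpha h\rangle\ge\frac\gamma2\sum_i|w_i|\alpha(x_i).$$

**Proof** The levels lie in $[-1,1]$, so we may take $H=\{((h(x_i)-r_i)/2)_i:h\in\mathcal H\}$. Choose signs with $w_i=b_i|w_i|$. A mixture realizing $b$ satisfies, for each $i$,
$$b_i\sum_j\alpha_j(x_i)(h_j(x_i)-r_i)\ge\gamma\sum_j\alpha_j(x_i).$$
Multiply by $|w_i|$ and sum over $i$. The resulting inequality between sums over $j$ must hold for at least one $j$. ■

The plane needs separate treatment, because there the correlation of Lipschitz functions with independent signs carries a logarithm [1]. Part (a) below adapts the Fourier argument of Bobkov and Ledoux [7]. Part (b) removes the logarithm by imposing linear constraints on the random vector along a chain of covers, in the spirit of chaining arguments in discrepancy theory [23].

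**Lemma 4** *Let $x_1,\dots,x_n\in[0,1]^2$. Let $\mathcal L_l$ be the class of functions $[0,1]^2\to[-1,1]$ that are $2^l$-Lipschitz on each cube of level $l$.*

*(a) For $0<\epsilon\le1$,*
$$\mathbb E\sup_{g\in\mathcal L_l,\,h\in H}\langle G,gh\rangle\le2\epsilon n+C\sqrt{nv}+C2^l\sqrt{n\log(e/\epsilon)}.$$

*(b) There is an orthogonal projection $\Pi$ of rank at least $n/2$ such that*
$$\mathbb E\sup_{g\in\mathcal L_0,\,h\in H}\langle\Pi G,gh\rangle\le C\sqrt{nv}.$$

**Proof** Extend $g\in\mathcal L_0$ by reflection to a $1$-Lipschitz function of period $2$ in each variable. Expand it in the characters $e_k(x)=e^{\mathrm i\pi k\cdot x}$, $k\in\mathbb Z^2$. Parseval's identity for $g$ and its gradient gives $\sum_k(1+\|k\|_2^2)|\hat g(k)|^2\le2$.

Put $g^\epsilon(x)=\mathbb Eg(x+\epsilon Z)$, with $Z$ standard Gaussian in $\mathbb R^2$. Then $|g^\epsilon|\le1$ and $|g-g^\epsilon|\le2\epsilon$, and the coefficients of $g^\epsilon$ are $\hat g(k)e^{-\pi^2\epsilon^2\|k\|_2^2/2}$. For $g\in\mathcal L_l$, define $g^\epsilon$ in this way on each cube, after rescaling the cube to unit size.

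Fix an orthogonal projection $\Pi$ and let $X(u)=\sup_{g\in\mathcal L_l}\langle\Pi G,ug^\epsilon\rangle$. Suppose that $l=0$, and that $\Pi$ annihilates the real and imaginary parts of $ue_k$ whenever $\|k\|_\infty<R$, for some integer $R\ge0$. We have $\mathbb E|\langle\Pi G,ue_k\rangle|^2\le\|u\|_2^2$ for all $k$. The Cauchy–Schwarz and Jensen inequalities therefore give

$$\mathbb EX(u)\le\|u\|_2\left(2\sum_{\|k\|_\infty\ge R}\frac{e^{-\pi^2\epsilon^2\|k\|_2^2}}{1+\|k\|_2^2}\right)^{1/2}\le C\|u\|_2\sqrt{\log\left(e+\frac1{\epsilon(R+1)}\right)}.\tag{4}$$

The last step uses that at most $8s+1$ frequencies have $\|k\|_\infty=s$.

Next approximate $h\in H$ successively in Euclidean covers of radius $2^{-j}\sqrt n$, starting from $0$. By Lemma 1 this writes $h=\sum_{j\ge1}u_j$, where $u_j$ belongs to a fixed set $U_j$ of vectors of norm at most $3\cdot2^{-j}\sqrt n$, and $\log|U_j|\le Cvj$. Since $|g^\epsilon|\le1$, the variable $X(u)$ is a $\|u\|_2$-Lipschitz function of $G$ for the Euclidean norm. Gaussian concentration yields
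$$\mathbb E\max_{u\in U_j}X(u)\le\max_{u\in U_j}\mathbb EX(u)+C2^{-j}\sqrt{nvj}.$$
Summing over $j$ and using $\mathbb E\|\Pi G\|_1\le n$, we obtain

$$\mathbb E\sup_{g,h}\langle\Pi G,gh\rangle\le2\epsilon n+C\sqrt{nv}+\sum_{j\ge1}\max_{u\in U_j}\mathbb EX(u).\tag{5}$$

For (a), let $\Pi$ be the identity and apply (4) with $R=0$ on each cube. The norms of the $4^l$ restrictions of $u$ sum to at most $2^l\|u\|_2$. Thus $\mathbb EX(u)\le C2^l\|u\|_2\sqrt{\log(e/\epsilon)}$, and (5) gives the claim.

For (b), take $\epsilon=n^{-1/2}$ and
$$R_j=\left\lfloor\tfrac12\sqrt{n/(2^{j+1}|U_j|)}\right\rfloor.$$
Let the kernel of $\Pi$ be spanned by the real and imaginary parts of $ue_k$, for $j\ge1$, $u\in U_j$ and $\|k\|_\infty<R_j$. Since $e_{-k}=\overline{e_k}$, its dimension is at most $\sum_j4R_j^2|U_j|\le n/2$. Moreover $1/(\epsilon(R_j+1))\le2\sqrt{2^{j+1}|U_j|}$. By (4), the $j$th summand in (5) is at most $C2^{-j}\sqrt{nvj}$, which proves (b). ■

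We now treat the scales above $1/\Lambda$, on which a gate may change by a large factor. Let $l_0\le l_1$ be the least nonnegative integers with $2^{l_0(d+1)}\ge\Lambda$ and $2^{l_1}\ge\Lambda$, and put $\Xi=(1+\Lambda)^{d/(d+1)}$. Then
$$\Lambda2^{-l_0}\le2^{l_0d}\le C\Xi,\qquad 2^{l_1}\le2(1+\Lambda).$$

**Definition 2** *A set of $n$ points is regular if each occupied cube of level $l_0$ contains at least $n2^{-l_0d}/4$ of them, and each occupied cube of level $l$, for $l_0<l\le l_1$, contains at least $n2^{-ld}2^{-(l_1-l)/2}/16$.*

Every set of $n$ points has a regular subset of size at least $n/2$. Indeed, keep the thresholds fixed and repeatedly empty any occupied cube that is below its threshold. Each cube is emptied at most once, so the number of points removed is at most $n/4+(n/16)\sum_{j\ge0}2^{-j/2}<n/2$. Replacing $n$ by the number of survivors only lowers the thresholds.

For a function $g$, let $g_l(x)$ be its infimum on the cube of level $l$ containing $x$. Multiscale partitions of this kind go back to Dudley [10].

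**Lemma 5** *Let $x_1,\dots,x_n$ be regular, and let $\mathcal G$ be the class of nonnegative $\Lambda$-Lipschitz functions with $\sum_ig(x_i)=n$. Then*

$$\mathbb E\sup_{g\in\mathcal G,\,h\in H}\langle\sigma,g_{l_1}h\rangle\le C\sqrt{n(v\Xi+\Lambda^d)},\tag{6}$$

*and for every $l>l_1$,*

$$\mathbb E\sup_{g\in\mathcal G,\,h\in H}\langle\sigma,(g_l-g_{l-1})h\rangle\le C\Lambda2^{-l}\sqrt{n(v+2^{ld})}.\tag{7}$$

**Proof** Put $p_{l_0}=g_{l_0}$, and $p_l=g_l-g_{l-1}$ for $l>l_0$. On the given points, $p_l$ is constant on cubes of level $l$, has sum at most $n$, and takes values in $[0,t_l]$. Here $t_{l_0}=4\cdot2^{l_0d}$ by regularity, and $t_l=2\Lambda2^{-l}$ for $l>l_0$.

These conditions define a polytope, whose members have squared norm at most $n\min\{t_l,t_l^2\}$. At a vertex, every occupied cube has value $0$ or $t_l$, with at most one exception. The exceptional value is determined by the sum being $n$. The number $N_l$ of vertices is thus at most $(2^{ld}+1)2^{2^{ld}}$. For fixed $\sigma$ and $h$ the supremum over the polytope is attained at a vertex, so Lemma 2 gives

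$$\mathbb E\sup_{g,h}\langle\sigma,p_lh\rangle\le C\sqrt{n\min\{t_l,t_l^2\}\,(v+\log N_l)}.\tag{8}$$

This proves (7).

To prove (6), sum (8) over $l_0\le l\le l_1$. The terms involving $v$ total at most $C\sqrt{nv\Xi}$, since $t_{l_0},t_{l_0+1}\le C\Xi$ and the later $t_l$ decrease geometrically. It remains to show that $\sum_l\sqrt{t_l\log N_l}\le C(1+\Lambda)^{d/2}$. Level $l_0$ contributes at most $C\Xi\le C(1+\Lambda)^{d/2}$. If $d\ge2$, the other levels contribute at most
$$C\sum_{l\le l_1}\sqrt{\Lambda2^{l(d-1)}}\le C(1+\Lambda)^{d/2}.$$

If $d=1$, we count vertices more carefully. Let $l_0<l\le l_1$ and $j=l_1-l$, so that $t_l\ge2^j$. By regularity, at most $16\cdot2^{l-j/2}$ cubes can carry the value $t_l$. By (3),
$$\log N_l\le\log(2^l+1)+C2^{l-j/4}\le C2^{l-j/4},$$
where the last step uses $j\le l$, a consequence of $l_1\le2l_0$. Hence $\sqrt{t_l\log N_l}\le C\sqrt\Lambda\,2^{-j/8}$, and the sum over $j$ is at most $C\sqrt\Lambda$. ■

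**Theorem 1** *For all $0<\gamma\le1$, we have $\mathrm{fat}_\gamma(\mathrm{co}_{\mathcal A}(\mathcal H))\le C\Delta_v(\gamma)$.*

**Proof** Subsets of shattered sets are shattered, so it suffices to bound the size $n$ of a regular $\gamma$-shattered set. Apply Lemma 3 with $w=\sigma$, and divide the resulting gate by its average over the points. This average is at least $1$, so the quotient belongs to $\mathcal G$. By (6),

$$\frac{\gamma n}2\le C\sqrt{n(v\Xi+\Lambda^d)}+\mathbb E\sup_{g\in\mathcal G,\,h\in H}\langle\sigma,(g-g_{l_1})h\rangle.\tag{9}$$

If $d=1$, summing (7) over all $l>l_1$ bounds the last term by $C\sqrt{n(v+\Lambda)}$. Hence $n\le C(v\Xi+\Lambda)/\gamma^2$.

If $d\ge3$, let $l_2\ge l_1$ be least with $\Lambda2^{-l_2}\le\gamma/4$. Then $|g-g_{l_2}|\le\gamma/4$, and either $l_2=l_1$ or $2^{l_2}\le8\Lambda/\gamma$. Summing (7) over $l_1<l\le l_2$ bounds the last term of (9) by
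$$\gamma n/4+C\sqrt{nv}+C\gamma\sqrt{n(\Lambda/\gamma)^d}.$$
Since $\Lambda^d/\gamma^2\le(\Lambda/\gamma)^d$, we obtain $n\le C\Delta_v(\gamma)$.

If $d=2$, then $g-g_{l_1}\in\mathcal L_{l_1}$. Lemma 4(a) with $\epsilon=\gamma/16$, together with (9), gives

$$n\le C\big(v\Xi+(1+\Lambda)^2\log(e/\gamma)\big)/\gamma^2.\tag{10}$$

For a second bound, choose a cube of level $l_1$ containing $n'\ge n4^{-l_1}$ of the points, and rescale it to unit size. On this cube, any gate divided by its infimum is $1$-Lipschitz with values in $[1,2]$. Apply Lemma 3 to these $n'$ points with $w=\Pi G$, where $\Pi$ comes from Lemma 4(b). This gives $\gamma\,\mathbb E\|\Pi G\|_1\le C\sqrt{n'v}$. On the other hand,
$$\mathbb E\|\Pi G\|_1=\sqrt{2/\pi}\sum_i\sqrt{\Pi_{ii}}\ge\sqrt{2/\pi}\operatorname{tr}\Pi\ge n'/3.$$
Therefore

$$n\le C(1+\Lambda)^2v/\gamma^2.\tag{11}$$

Use (11) if $\Lambda\le1$ or $v\le\log(e/\gamma)$, and (10) otherwise. ■

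## 3 GENERALIZATION BOUNDS

Passing from Theorem 1 to an error bound through sup-norm covers would introduce extra logarithms. Uniform convergence of means without such losses is studied in [5]. We need a version for the margin loss that also reflects the size of the empirical error, and we include a proof. The three lemmas of this section use nothing specific to mixtures.

**Definition 3 ([4])** *A partial concept is a function with values in $\{0,1,*\}$. The VC dimension of a class of partial concepts is the largest size of a set on which it realizes every pattern in $\{0,1\}$.*

Let $S$ consist of $m$ independent draws from $D$, and let $\mathbf P_S$ be its empirical measure. For a partial concept $\chi$ put
$$\mathrm{gap}(\chi)=\mathbf P_D[\chi=1]-\mathbf P_S[\chi\ne0].$$
The next proof uses the ghost sample of Høgsgaard [15], on which every point is an error. We add subsampling of $S$ to allow for training errors.

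**Lemma 6** *Let a class of partial concepts have VC dimension at most $V$, where $1\le V\le m$, and put $\ell=V\log(em/V)+\log(e/\delta)$. With probability at least $1-\delta$, every $\chi$ in the class satisfies, with $p=\mathbf P_D[\chi=1]$,*
$$\mathrm{gap}(\chi)\le C\left(\sqrt{\min\{p,1-p\}\,\ell/m}+\ell/m\right).$$

**Proof** We may assume $m\ge4$. Fix $1\le N\le m/4$. Draw $j$ points from $S$ without replacement and $N-j$ fresh points from $D$. Let $\pi_j(S)$ be the conditional probability that some concept is $0$ on the former and $1$ on the latter, and put $F_N=\sum_j\binom Nj\pi_j(S)$.

Unconditionally the $N$ points are i.i.d. Hence $\mathbb EF_N$ is the expected number of binary patterns realized on them, which is at most $(em/V)^V$ by Sauer's lemma. Since $\log m\le V\log(em/V)$, Markov's inequality and a union bound show that, with probability at least $1-\delta$, we have $F_N\le e^{2\ell}$ for all $N\le m/4$.

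On this event fix $\chi$, and put $q=\mathbf P_S[\chi=0]$ and $s=q(1-q)$. We may assume that $\epsilon=\mathrm{gap}(\chi)=p+q-1$ is positive. For $j\le2Nq\le qm/2$,
$$\pi_j(S)\ge p^{N-j}q^j\prod_{i=0}^{j-1}\left(1-\frac{i(1-q)}{q(m-i)}\right)\ge p^{N-j}q^je^{-8N^2s/m}.$$
Here each subtracted fraction is at most $\min\{1/2,\ 2i(1-q)/(qm)\}$, and we used $1-x\ge e^{-2x}$ on $[0,1/2]$.

A binomial variable with parameters $N$ and $q/(p+q)$ has mean at most $Nq$, so it is at most $2Nq$ with probability at least $1/2$. Therefore $F_N\ge\frac12(1+\epsilon)^Ne^{-8N^2s/m}$, which implies
$$\epsilon\le16Ns/m+6\ell/N.$$
Taking $N=\min\{\lfloor m/4\rfloor,\lceil\sqrt{m\ell/s}\rceil\}$ gives $\epsilon\le C(\sqrt{s\ell/m}+\ell/m)$. Finally $s\le\min\{p,1-p\}+\epsilon$, and solving for $\epsilon$ proves the lemma. ■

In the next two lemmas, $\mathcal U$ is a class of real functions with $\mathrm{fat}_{\eta/4}(\mathcal U)\le V$, where $V\ge1$. Let $\mathcal C_{s,s'}$ consist of the partial concepts that equal $1$ on $\{u\le s\}$, $0$ on $\{u>s'\}$ and $*$ elsewhere, for $u\in\mathcal U$. Its VC dimension is at most $V$ whenever $s'-s\ge\eta/2$. Put
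$$E_u=\{u\le0\},\qquad\mathcal U_\theta=\{u\in\mathcal U:\mathbf P_D[0<u\le\eta/2]\le\theta\}.$$
Dudley's packing argument [11] applies to $\mathcal U_\theta$ at scales well above $\theta$.

**Lemma 7** *There is $\theta_0>0$ such that the following holds for $0<\theta\le\theta_0$ and $\sqrt\theta\le\epsilon\le1$. If $u_1,\dots,u_M\in\mathcal U_\theta$ satisfy $\mathbf P_D(E_{u_i}\triangle E_{u_j})>\epsilon$ for $i\ne j$, then $\log M\le CV\log(e/\epsilon)$.*

**Proof** Assume $M\ge2$ and draw $n=\lceil3\epsilon^{-1}\log M\rceil\le5\epsilon^{-1}\log M$ points. With probability at least $3/4$, the sets $E_{u_i}$ have distinct traces on them. By two applications of Markov's inequality, with probability at least $1/2$, at least half of the $u_i$ have at most $4\theta n$ points in their band $\{0<u_i\le\eta/2\}$. Fix a draw with both properties.

A trace is determined by the points in the band and by a binary pattern of $\mathcal C_{0,\eta/2}$ on the other points. Thus
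$$M/2\le(e/4\theta)^{4\theta n}(e+en/V)^V.$$
The logarithm of the first factor is at most $20\sqrt\theta\log(e/4\theta)\log M$, which is at most $\frac12\log M$ if $\theta_0$ is small. So $x=(\log M)/V$ satisfies $x\le2+2\log(e+5ex/\epsilon)$, and hence $x\le C\log(e/\epsilon)$. ■

**Lemma 8** *Put $b=\log(e/\delta)$. With probability at least $1-\delta$, every $u\in\mathcal U$ satisfies, with $\hat\tau=\mathbf P_S[u\le\eta]$ and $0\log(e/0)=0$,*
$$\mathbf P_D[u\le0]\le\hat\tau+C\sqrt{\frac{\hat\tau(V\log(e/\hat\tau)+b)}m}+C\,\frac{V\log(e+m/V)+b}m.$$

**Proof** We may assume $V\le m$. It suffices to obtain failure probability $4\delta$. Let $\ell$ be as in Lemma 6, let $p=\mathbf P_D(E_u)$, and let $\chi_u\in\mathcal C_{0,\eta}$ correspond to $u$. Outside an event of probability $\delta$, for all $u$,

$$p-\hat\tau=\mathrm{gap}(\chi_u)\le C\big(\sqrt{p\ell/m}+\ell/m\big).\tag{12}$$

We will improve this to

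$$p-\hat\tau\le C\left(\sqrt{p(V\log(e/p)+b)/m}+\ell/m\right).\tag{13}$$

The lemma then follows from (13) when $\hat\tau\le p\le2\hat\tau$. When $p>2\hat\tau$, (12) already gives $p\le C\ell/m$.

If $b\ge V\log(em/V)$, or if $m/V$ is bounded by a constant, (12) implies (13). Otherwise $\ell\le2V\log(em/V)$, and for a suitable constant $C_0\ge1$ we may assume that
$$\theta:=C_0(V/m)^{1/4}\le\theta_0,$$
with both $\ell/m$ and the bound of Lemma 6 at most $\theta$.

Applied to $\mathcal C_{\eta/2,\eta}$, Lemma 6 gives $\mathbf P_D[u\le\eta/2]\le\hat\tau+\theta$ for all $u$, outside a second event of probability $\delta$. Thus $p\le\hat\tau$ unless $u\in\mathcal U_\theta$. If $p<\theta^{1/4}$, then $\log(em/V)\le C\log(e/p)$, and again (12) suffices. It remains to treat $u\in\mathcal U_\theta$ with $p\ge\theta^{1/4}$.

Let $J$ be the largest integer with $2^{-J}\ge\sqrt\theta$. For $0\le j\le J$, Lemma 7 provides a family $\mathcal N_j$ of sets, independent of $S$, with $\log|\mathcal N_j|\le CV(j+1)$, such that each $u\in\mathcal U_\theta$ has a set $B_j\in\mathcal N_j$ with $\mathbf P_D(E_u\triangle B_j)\le2^{-j}$. Put $\ell_j=V(j+1)+b$. Then $\ell_j\le C\ell$, so $\ell_j/m\le C2^{-j}$.

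By Bernstein's inequality, outside a third event of probability $\delta$,
$$(\mathbf P_D-\mathbf P_S)\phi\le C\sqrt{2^{-j}\ell_j/m}$$
for every $j\le J$ and every $\phi$ of the form $1_B$ or $1_B-1_{B'}$, with $B\in\mathcal N_j$, $B'\in\mathcal N_{j-1}$ and $\mathbf P_D\phi^2\le3\cdot2^{-j}$. Choose $j_0\le J$ with $2^{-j_0-1}<p\le2^{-j_0}$. Telescoping from $B_{j_0}$ gives

$$(\mathbf P_D-\mathbf P_S)(B_J)\le C\sqrt{p(V\log(e/p)+b)/m}.\tag{14}$$

For $B\in\mathcal N_J$, let $\chi_u^0$ be $\chi_u$ reset to $0$ on $B$, and let $\chi_u^1$ be $\chi_u$ reset to $1$ off $B$. Then

$$\mathrm{gap}(\chi_u)=\mathrm{gap}(\chi_u^0)+\mathrm{gap}(\chi_u^1)+(\mathbf P_D-\mathbf P_S)(B).\tag{15}$$

For fixed $B$, both modified classes have VC dimension at most $V$. Apply Lemma 6 to each with failure probability $\delta/(2|\mathcal N_J|)$, which changes $\ell$ by at most a constant factor. For $B=B_J$, both $\mathbf P_D[\chi_u^0=1]$ and $1-\mathbf P_D[\chi_u^1=1]$ are at most $2^{-J}\le2p\theta^{1/4}$. Since $\theta^{1/4}\ell\le CV$, the first two terms on the right of (15) are at most $C(\sqrt{pV/m}+\ell/m)$. With (14), this proves (13). ■

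We can now state the main result.

**Theorem 2** *Let $D$ be any distribution on $[0,1]^d\times\{\pm1\}$, and let $S$ consist of $m$ independent draws from $D$. Suppose $\mathcal H$ has pseudo-dimension at most $v$, and the gates in $\mathcal A$ are $L$-Lipschitz and at least $a$. With probability at least $1-\delta$, for all $f\in\mathrm{co}_{\mathcal A}(\mathcal H)$ and all $0<\eta\le1$,*

$$\mathbf P_D[Yf(X)\le0]\le\hat\tau+C\sqrt{\frac{\hat\tau\big(\Delta\log(e/\hat\tau)+\log(e/\delta)\big)}m}+C\,\frac{\Delta\log(e+m/\Delta)+\log(e/\delta)}m,\tag{16}$$

*where $\hat\tau=\mathbf P_S[Yf(X)\le\eta]$, and $\Delta=\Delta_v(\eta)$ is given by (2) with $\Lambda=L/a$. In particular,*

$$\mathbf P_D[Yf(X)\le0]\le\mathbf P_S[Yf(X)\le\eta]+C\sqrt{\frac{\Delta_v(\eta)+\log(e/\delta)}m}.\tag{17}$$

**Proof** Let $\mathcal U$ consist of the functions $(x,y)\mapsto yf(x)$. A set shattered by $\mathcal U$ cannot contain both $(x,1)$ and $(x,-1)$, because the values at these points always sum to zero. Changing signs of coordinates preserves shattering, so Theorem 1 gives $\mathrm{fat}_\gamma(\mathcal U)\le C\Delta_v(\gamma)$.

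For each $j\ge0$, apply Lemma 8 with margin $2^{-j}$ and failure probability $\delta2^{-j-1}$. Given $\eta$, choose $j$ with $2^{-j}\le\eta<2^{1-j}$. Both $\Delta_v(2^{-j-2})$ and $j+1$ are at most $C\Delta_v(\eta)$. The bound of Lemma 8 increases with $V$ and with $\hat\tau$, so (16) follows.

For (17), we may assume $\Delta+\log(e/\delta)\le m$. Then use $x\log(e/x)\le1$ and $x\log(e+1/x)\le C\sqrt x$ on $(0,1]$. ■

**Remark 1** For $\Lambda\ge1$, the complexity term of (17) is smaller than that of (1) by a factor of order at least $\eta^{-2}\log^2(m/v)$ when $d\ge2$, and at least $\eta^{-1}\log^2(m/v)$ when $d=1$. For example, with $d=3$ the term $v\Lambda^3\eta^{-5}\log^2(m/v)$ becomes $v\Lambda^{3/4}\eta^{-2}+\Lambda^3\eta^{-3}$.

**Remark 2** Bound (1) has the complexity of an ordinary vote only when $\Lambda$ is of order $\eta$, in which case the gates are nearly constant. By (2), gates with $\Lambda=1$ still have complexity $O(v/\eta^2)$ when $d\le2$. The same holds for $d\ge3$ once $v\ge\eta^{2-d}$.

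## 4 LOWER BOUNDS

We construct sets on which mixtures can take arbitrary small values. The denominators are kept fixed, so that different mixtures can be averaged. Gates need only be specified at finitely many points, since a Lipschitz function can be extended with the same constant and then truncated below at $1$. Experts are zero wherever they are not specified.

**Definition 4** *Given distinct points $x_1,\dots,x_N$ and $z\in\mathbb R^N$, let $\mathcal K_z$ be the closure of the set of value vectors of those mixtures whose gates satisfy $T^{-1}\sum_j\alpha_j(x_i)=z_i$ for all $i$. The points form a $\gamma$-design if $\mathcal K_z\supseteq[-\gamma,\gamma]^N$ for some $z$.*

The set $\mathcal K_z$ is convex. Indeed, by repeating terms we can give two mixtures the same length, and their concatenation then has the same $z$ and the average of their values. By separation, to verify a design it is enough to show that $\sup_{f\in\mathcal K_z}\langle w,f\rangle\ge\gamma\|w\|_1$ for all $w$.

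**Definition 5** *A class has width at most $W$ if it is a union of families of at most $W$ functions each, and functions from different families have disjoint supports.*

Width at most $2^v$ implies pseudo-dimension at most $v$. To see this, take a set on which all patterns occur. The pattern opposite to that of the zero function is realized by a function that is nonzero on the whole set. All other families vanish there, leaving at most $2^v+1<2^{v+1}$ restrictions.

For a symmetric set $\mathcal B\subseteq[-1,1]^k$, write $\|w\|_{\mathcal B}=\sup_{g\in\mathcal B}\langle w,g\rangle$.

**Lemma 9** *Suppose $\mathbb E\|\sigma w\|_{\mathcal B}\ge\kappa\|w\|_1$ for all $w$, where $\kappa>0$. Then there is a list $\Phi$ of at most $Ck\kappa^{-3}$ sign vectors such that $|\Phi|^{-1}\sum_{\phi\in\Phi}\|\phi w\|_{\mathcal B}\ge\frac\kappa2\|w\|_1$ for all $w$.*

**Proof** The unit sphere of $\ell_1^k$ has a $\kappa/4$-net of size at most $(9/\kappa)^k$. Draw $\lceil9k\kappa^{-2}\log(9/\kappa)\rceil$ independent sign vectors. By Hoeffding's inequality, with positive probability the average is at least $3\kappa/4$ at every point of the net. The average changes by at most $\|w-w'\|_1$ between $w$ and $w'$, which gives the claim. ■

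For $\mathcal B=\{\pm\mathbf 1\}$, Khintchine's inequality gives the hypothesis with $\kappa=(2k)^{-1/2}$. A second example comes from optimal matching. We quote the relevant theorem in its dual form.

**Lemma 10 ([1]; see also [7])** *If $X_1,X_1',\dots,X_n,X_n'$ are independent and uniform on the unit square, then $\mathbb E\sup_g\sum_i(g(X_i)-g(X_i'))\ge c\sqrt{n\log n}$, where $g$ ranges over the $1$-Lipschitz functions.*

**Lemma 11** *Let $q$ be even and at least a constant $q_0$. Let $\mathcal B_q$ consist of the functions $\{0,1/q,\dots,(q-1)/q\}^2\to[-1,1]$ that are $1$-Lipschitz for the metric of the torus $\mathbb R^2/\mathbb Z^2$. Then $\mathcal B_q$ satisfies the hypothesis of Lemma 9 with $k=q^2$ and $\kappa=c\sqrt{\log q}/q$.*

**Proof** The seminorm $\Psi(w)=\mathbb E\|\sigma w\|_{\mathcal B_q}$ depends only on the numbers $|w_i|$, and is therefore nondecreasing in them. It is also invariant under translations of the grid on the torus. Averaging over translations gives $\Psi(w)\ge q^{-2}\Psi(\mathbf 1)\|w\|_1$. We must show that $\Psi(\mathbf 1)\ge cq\sqrt{\log q}$.

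Draw $n=q^2/4$ uniform points $X_i$ from $[0,1/2)^2$. Lemma 10 and symmetrization give $\mathbb E\sup_g\sum_i\sigma_ig(X_i)\ge cq\sqrt{\log q}$, where $g$ is $1$-Lipschitz on this square and $g(0)=0$. Rounding the points down to the grid changes the sum by at most $q/4$. The torus metric agrees with the usual one on this square, so the grid values of $g$ extend to a member of $\mathcal B_q$.

Let $B_s$ be the set of grid points receiving at least $s$ of the $X_i$. Splitting the sum according to the first, second and later arrivals at each grid point, we get
$$cq\sqrt{\log q}-q/4\le\sum_{s\ge1}\mathbb E\Psi(1_{B_s}).$$
There are $n$ equally likely grid points, so $\mathbb E|B_s|\le n/s!$. Lemma 4(a), with $l=0$, $H=\{\mathbf 1\}$ and $\epsilon=1/q$, gives $\Psi(1_B)\le C\sqrt{|B|\log q}$ for every $B$. For any $s_0$, the sum is thus at most
$$s_0\Psi(\mathbf 1)+Cq\sqrt{\log q}\sum_{s>s_0}(s!)^{-1/2}.$$
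Taking $s_0$ and $q_0$ to be large constants finishes the proof. ■

**Lemma 12** *There are constants $\gamma_0,C_1>0$ with the following property. Let $0<\gamma\le\gamma_0$ and let $t\ge1$ be an integer. Suppose either that $d\ge2$ and $\Lambda\ge1$, or that $t\ge C_1\log(1/\gamma)$. Then some class of width at most $2^t$ has a $\gamma$-design of size at least $c\Delta_t(\gamma)$.*

**Proof** The constructions for the gate term share one scheme. Let $\mathcal B,\kappa,\Phi$ be as in Lemma 9, and let $4\gamma/\kappa\le A\le1$. Arrange the points in tiles of $k$ points each, so that every function agreeing on each tile with some member of $A\mathcal B$ is $\Lambda$-Lipschitz. Repeat each $\phi\in\Phi$ on all tiles. For each $\phi$ choose such a function $g_\phi$, and give the experts $\pm\phi$ the gates $2\pm g_\phi$. The average gate is $2$, and the mixture is
$$\frac1{2|\Phi|}\sum_{\phi\in\Phi}g_\phi\phi.$$
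Optimizing each $g_\phi$ on each tile makes the inner product with $w$ at least $A\kappa\|w\|_1/4\ge\gamma\|w\|_1$. So the points form a $\gamma$-design for a class of width at most $2|\Phi|$.

(i) *Any $d$.* Take $k=\kappa=1$, $\mathcal B=\{\pm1\}$, $\Phi=(1)$ and $A=4\gamma$. A grid of spacing $8\gamma/\Lambda$ gives a design of size at least $(\Lambda/8\gamma)^d$, with width $2$.

(ii) *$d=1$.* Take $\mathcal B=\{\pm\mathbf 1\}$, $k=\lfloor1/(32\gamma^2)\rfloor$ and $A=1$. Use $\lceil\Lambda/3\rceil$ small clusters, at mutual distance at least $2/\Lambda$, as tiles. The size is at least $c\Lambda/\gamma^2$, and the width is at most $C\gamma^{-5}\le2^t$.

(iii) *$d=2$ and $\Lambda\ge1$.* Let $q$ be the largest even integer not exceeding $\min\{\gamma^{-1/2},2^{t/6}\}$. If $q$ is below a sufficiently large constant, then $\min\{t,\log(e/\gamma)\}\le C$, and (i) attains the gate term. Otherwise take $\mathcal B=\mathcal B_q$ and $A=4\gamma/\kappa\le C\sqrt\gamma\le1/3$. A tile is the grid of Lemma 11 scaled by $A/\Lambda$. The unit square holds $\lfloor\Lambda/(3A)\rfloor^2$ tiles at mutual distance at least $2A/\Lambda$. The size is at least $c(\Lambda q/A)^2\ge c(\Lambda/\gamma)^2\log q$, and the width is at most $Cq^5\le2^t$.

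(iv) *The expert term, for $t\ge C_1\log(1/\gamma)$.* Put $M=\lceil\Lambda^{1/(d+1)}\rceil$ and $B=\lfloor t/2\rfloor$. Take $M^d$ clusters at mutual distance at least $1/(2M)$, each consisting of $B$ blocks of $k$ points. Let $\Phi$ be the list for $\mathcal B=\{\pm\mathbf 1\}$. The family attached to a cluster consists of the functions equal to $(s_1\phi,\dots,s_B\phi)$ on that cluster, for $s\in\{\pm1\}^B$ and $\phi\in\Phi$.

Use one expert from each family, with a gate equal to $1+\Lambda/(2M)$ on its own cluster and $1$ on the others. On each cluster the mixture is the local expert multiplied by
$$\rho=\frac{1+\Lambda/(2M)}{M^d+\Lambda/(2M)}\ge c.$$
The inequality holds because either $M=1$ or $M^{d+1}\le2^{d+1}\Lambda$. By Lemma 9, optimizing $s$ and $\phi$ on each cluster gives inner product at least $\rho\|w\|_1/\sqrt{8k}$ with $w$. With $k=\lfloor\rho^2/(8\gamma^2)\rfloor$ we obtain a $\gamma$-design of size $M^dBk\ge ct\Xi/\gamma^2$. The width is at most $C2^B\gamma^{-5}\le2^t$.

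Finally, take the largest available design. If (iv) is unavailable, then $d\ge2$, $\Lambda\ge1$ and $t<C_1\log(1/\gamma)$, so the expert term is at most a constant times the gate term. If $d=2$ and $\Lambda<1$, the gate term is at most the expert term. In all other cases both terms have been attained. ■

The last step of the next proof places errors on rarely sampled points, as in the lower bound of Grønlund, Kamma and Larsen [13] for ordinary votes. It uses a reverse Chernoff bound.

**Lemma 13 ([19])** *Let $Z$ be binomial with mean $\mu$ and success probability at most $1/2$. If $0<\epsilon\le1/2$ and $\epsilon^2\mu\ge3$, then $\mathbf P[Z\le(1-\epsilon)\mu]\ge e^{-9\epsilon^2\mu}$.*

**Theorem 3** *Let $0<\eta\le c$ and $\Delta=\Delta_v(\eta)$. Suppose either that $d\ge2$ and $\Lambda\ge1$, or that $v\ge C\log(1/\eta)$.*

*(a) Some $\mathcal H$ of pseudo-dimension at most $v$ has $\mathrm{fat}_\eta(\mathrm{co}_{\mathcal A}(\mathcal H))\ge c\Delta$.*

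*(b) Suppose also that $v\ge C$, $m\ge\Delta$, $0\le\tau\le1/2$ and $\min\{1/\tau,m/\Delta\}\le\exp(2^{v/4})$. Then there are $\mathcal H$ of pseudo-dimension at most $v$ and a distribution $D$ such that, with probability at least $c$, some $f\in\mathrm{co}_{\mathcal A}(\mathcal H)$ has $\hat\tau=\mathbf P_S[Yf(X)\le\eta]\le\tau$ and*

$$\mathbf P_D[Yf(X)\le0]\ge\hat\tau+c\sqrt{\frac{\tau\Delta\log(e/\tau)}m}+c\,\frac{\Delta\log(e+m/\Delta)}m.\tag{18}$$

**Proof** Part (a) is Lemma 12 with $t=v$ and $\gamma=2\eta$.

For (b), use that lemma with $t=\lfloor v/2\rfloor$ and $\gamma=6\eta$. After discarding points we have a design $x_1,\dots,x_N$ with $c\Delta\le N\le\Delta/3$. Put $\xi=m/N\ge3$. Let $r\ge2$ be an integer, chosen below, with $r\le C\min\{1/\tau,\xi\}^2$.

We first replace each design point by a block of $r$ points, any one of which can be singled out. Put $k=\lceil36\log(r+1)\rceil$. A random choice and Hoeffding's inequality give functions $\psi_1,\dots,\psi_k:\{0,\dots,r\}\to\{\pm1\}$ with $k^{-1}\sum_l\psi_l(s)\psi_l(s')\le1/3$ for all $s\ne s'$. Let $\psi_0=1$.

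Replace $x_i$ by points $x_{i,1},\dots,x_{i,r}$ within distance $\gamma/(400\Lambda)$ of it, with all $Nr$ points distinct. Replace each expert $h$ by the $k+1$ experts $x_{i,s}\mapsto h(x_i)\psi_l(s)$. Since $k\le C2^{v/4}$ and $v$ is large, the new class $\mathcal H$ has width at most $(k+1)2^t\le2^v$.

For the moment, evaluate each gate at $x_i$ in place of $x_{i,s}$. The closure of the set of value vectors with average gate $z$ is again convex. It contains $(b_i\psi_l(s))_{i,s}$ for every $l$ and every $b\in[-\gamma,\gamma]^N$. For any $s_1,\dots,s_N\in\{0,\dots,r\}$, it therefore contains the vector with entries
$$\gamma\left(\frac25-\frac3{5k}\sum_{l=1}^k\psi_l(s_i)\psi_l(s)\right).$$
Such an entry equals $-\gamma/5$ if $s=s_i$, and is at least $\gamma/5$ otherwise. Evaluating the gates at the true points changes each by a factor in $1\pm\gamma/400$, and so changes a mixture by at most $\gamma/100$. Hence some mixture is negative at the selected points $x_{i,s_i}$ and exceeds $\gamma/6=\eta$ at all the others. The choice $s_i=0$ selects no point of block $i$.

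Let $D$ be uniform on the $Nr$ points, all labelled $+1$. The number of occurrences of a point in $S$ is binomial with mean $\mu=\xi/r$. Suppose that, for some $0<\epsilon\le1$, this number is at most $(1-\epsilon)\mu$ with probability at least $c/r$, and call the point *rare* when this happens.

Multinomial counts are negatively associated [18], so a block has no rare point with probability at most $(1-c/r)^r\le e^{-c}$. The fraction of blocks with a rare point thus has expectation at least $c'=1-e^{-c}$, and is at least $c'/2$ with probability at least $c'/2$. Selecting one rare point in each such block gives a mixture with

$$\hat\tau\le(1-\epsilon)/r,\qquad\mathbf P_D[Yf(X)\le0]-\hat\tau\ge c\epsilon/r.\tag{19}$$

It remains to choose $r$ and $\epsilon$.

Suppose first that $\tau\xi\ge24\log(e/\tau)$. Take $r=\lceil1/\tau\rceil\le2\min\{1/\tau,\xi\}$, and define $\epsilon$ by $\epsilon^2\mu=3+\frac19\log r$. Since $\mu\ge12\log(e/\tau)$, we have $\epsilon\le1/2$. By Lemma 13, a point is rare with probability at least $e^{-27}/r$. Now (19) gives $\hat\tau\le\tau$ and a gap of at least $c\sqrt{\tau\log(e/\tau)/\xi}$. This also accounts for the last term of (18), because
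$$\log(e\xi)=\log(e/\tau)+\log(\tau\xi)\le C\sqrt{\tau\xi\log(e/\tau)}.$$

In the remaining case, which includes $\tau=0$, we have $\xi\le C/\tau^2$. Take $\epsilon=1$ and $r=\lceil4\xi/\log\xi\rceil\le5\xi$, which meets the required bound on $r$. A point is absent from $S$ with probability at least $e^{-2\mu}\ge\xi^{-1/2}\ge1/r$. Now (19) gives $\hat\tau=0$ and a gap of at least $c(\log\xi)/\xi$. Considering $\tau\le1/\xi$ and $\tau>1/\xi$ separately shows that $\tau\log(e/\tau)\le24\log^2(e\xi)/\xi$. So the square-root term of (18) is accounted for as well. ■

**Remark 3** The excess over $\hat\tau$ in (16) increases with $\hat\tau$. In the range of Theorem 3(b), and at fixed confidence, (16) and (18) therefore determine the worst generalization gap among mixtures with margin error at most $\tau$. They do so up to a factor depending only on $d$, simultaneously in $m$, $v$, $\Lambda$, $\eta$ and $\tau$.

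## 5 DISCUSSION

The complexity of Lipschitz-gated mixtures is the sum of an expert term and a gate term. The lower bound on the gates limits the effective number of independent votes to about $\Lambda^{d/(d+1)}$. The cost of the finer variation of the gates can be bounded independently of the experts. In the plane, it interpolates between $(\Lambda/\eta)^2$ and $(\Lambda/\eta)^2\log(1/\eta)$ as the experts become richer.

Some questions remain. First, we have not optimized the dependence of the constants on $d$. Second, when $d=1$ or $\Lambda<1$, our lower bounds need $v\ge C\log(1/\eta)$. Some such restriction is already necessary for constant weights [3], and the exact answer for smaller $v$ is not determined here. Third, the logarithms in (16) are shown to be necessary only when $\min\{1/\tau,m/\Delta\}$ is at most doubly exponential in $v$, a restriction similar to that in [13]. Finally, Theorem 2, like (1), assumes a positive lower bound on the gates. It would be useful to have an equally sharp analysis of gates that may decay to zero, such as those built from Gaussians in the LocBoost algorithm.
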